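\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{defi}{Definition}[section]
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\AI}{\mathcal{AI}(\alpha_n)}
\DeclareMathOperator{\peel}{peel}

\title{Interior Detection and Denoising by Counting Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

Let $\M\subset\R^d$ be a compact manifold, known only through a sample. Picado \& Oliveira showed that, for almost independent samples, the peeling test with a data-driven radius eventually tells whether $\M$ has interior points. We give a short, elementary proof of this theorem. It rests on the fact that two small cubes, one holding a single observation and the other evenly filled, already force the test to detect the interior. The argument allows any positive constant in the radius and any subexponential dependence coefficient, and it asks nothing of the boundary of a full dimensional $\M$. We then derive the denoising theorem of the same authors from two first moment bounds.

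\section{Introduction}

A basic question about a cloud of points is whether the set it comes from has the dimension of the ambient space. Aaron, Cholaquidis \& Cuevas \cite{ACC} proposed to answer it with the union of balls of Devroye \& Wise \cite{DW}: one discards every ball that touches the boundary of the union, and declares the set full dimensional if some ball is left. Taking as radius $\beta$ times the largest nearest neighbour distance, with $\beta>6^{1/d}$, they proved that the decision is eventually correct for independent samples with a continuous positive density \cite[Theorem 2]{ACC}. Picado \& Oliveira \cite[Theorem 3.2]{PO} extended this to dependent samples, and their theorem is our main subject.

These are the only two proofs we know of, and they follow the same plan. A rolling ball theorem of Walther \cite{Walther} gives a lower bound for the mass of small balls. A covering argument with finer and finer nets then shows that the test succeeds near a prescribed point once the radius exceeds a certain multiple of $(\log n/n)^{1/d}$. Finally, the random radius must be shown to pass this threshold. For that, \cite{ACC} invokes the strong law of Penrose \cite{Penrose} for the largest nearest neighbour distance, while \cite{PO} adapts its proof, placing the sample between two Poisson processes. The constant $6^{1/d}$ comes from matching these estimates.

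None of these three steps is needed. The test only has to succeed somewhere, so we work at the scale $n^{-1/d}$, where there are about $n$ places to try and a fixed local pattern has probability bounded away from zero. One pattern makes the radius large, another protects a ball from being discarded, and a single computation finds both. There are no logarithmic rates to establish and no sharp constants to match.

The tools themselves are known. Looking for an isolated point in many disjoint regions is the idea behind the lower bound in \cite{Penrose}, and prescribed configurations are found in small cubes of a Poisson sample in, for example, Alonso, Kerber \& Skraba \cite{AKS}. Our comparison with independent counts is the usual one for balls and bins, as in Mitzenmacher \& Upfal \cite[Chapter 5]{MU}. That the value of $\beta$ should not matter is suggested by Calka \& Chenavier \cite{CC}, whose results show that, for a homogeneous Poisson process, the smallest circumscribed radius of a Voronoi cell is negligible compared with the largest inradius. In the lower dimensional case we keep the geometric idea of \cite{ACC}, and replace the appeal to \cite{Penrose} by a union bound.

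The second part of \cite{PO} concerns samples contaminated by uniform noise. In the last section we prove its final result, Theorem 4.5, without the Wasserstein estimates used there. The model with noise in a tube around $\M$, also considered in \cite{ACC,PO}, is not discussed here.

\section{Background}

We start with the objects that define the test. Throughout, $\mathcal{X}_n=\{X_1,\dots,X_n\}$, $n\geq2$, is a sample in $\R^d$, and $B(x,r)$ is the closed ball of centre $x$ and radius $r$.

\begin{defi}
The Devroye-Wise estimator and the largest nearest neighbour distance of the sample are
$$\hat S_n(r)=\bigcup_{i=1}^nB(X_i,r),\qquad D_n=\max_i\min_{j\neq i}\|X_i-X_j\|.$$
\end{defi}

\begin{defi}
We say that $B(X_i,r)$ is a boundary ball if $\partial B(X_i,r)$ meets $\partial\hat S_n(r)$. The union of the balls $B(X_i,r)$ that are not boundary balls is denoted by $\peel(\hat S_n(r))$.
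\end{defi}

\textbf{Note:} Manifolds are embedded in $\R^d$, and densities on a $d'$-dimensional manifold are taken with respect to $d'$-dimensional Hausdorff measure. We write $d_\M(v)$ for the distance from $v$ to $\M$, and $B(\M,r)=\{v:d_\M(v)\leq r\}$.

\section{Interior Detection}

In this section the observations have a common distribution $P_X$, and their dependence is measured as in \cite{PO}.

\begin{defi}
The sample is $\alpha_n$-almost independent, or $\AI$, if the law of $(X_1,\dots,X_n)$ has a density with respect to $P_X^{\otimes n}$ that differs from $1$ by at most $\alpha_n$.
\end{defi}

We will only use the consequence that, for every Borel set $A$,
\begin{equation}\label{dom}
P\big((X_1,\dots,X_n)\in A\big)\leq(1+\alpha_n)P_X^{\otimes n}(A).
\end{equation}
It allows us to treat the numbers of observations in disjoint sets as independent, at a small cost.

\begin{lema}\label{poisson}
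Let $C_1,\dots,C_m$ be a Borel partition of $\R^d$, and let $N_j$ be the number of observations of an $\AI$ sample in $C_j$. Let $Z_1,\dots,Z_m$ be independent Poisson variables with means $nP_X(C_j)$. Then, for every set $E$ of integer vectors,
$$P\big((N_1,\dots,N_m)\in E\big)\leq e\sqrt n\,(1+\alpha_n)\,P\big((Z_1,\dots,Z_m)\in E\big).$$
\end{lema}

\begin{proof}
Put $q_j=P_X(C_j)$. Under $P_X^{\otimes n}$, counts $n_1,\dots,n_m$ with sum $n$ have probability
$$n!\prod_j\frac{q_j^{n_j}}{n_j!}=\frac{n!\,e^n}{n^n}\prod_jP(Z_j=n_j).$$
Sum over these vectors in $E$, and apply \eqref{dom} and Stirling's bound $n!\leq e\sqrt n\,(n/e)^n$.
\end{proof}

\subsection{Boundary balls}

We now give a deterministic sufficient condition for each outcome of the test. Fix $\beta>0$ and an odd integer
$$L\geq\frac{6\sqrt d}{\min\{1,\beta\}}.$$

\begin{defi}
A block is a half-open cube divided into $L^d$ equal half-open cubes, called its cells. A block is lonely if it has exactly one observation in its central cell and none in the other cells. It is full if it has exactly one observation in each cell.
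\end{defi}

\begin{lema}\label{blocks}
If there are a lonely block and a full block with the same side length, then $\peel(\hat S_n(\beta D_n))\neq\emptyset$.
\end{lema}

\begin{proof}
Let $h$ be the side of the blocks and $s=\sqrt d\,h/L$ the diameter of a cell, so that $2s\leq\min\{1,\beta\}h/3$. The central cell of a block is at distance $(h-h/L)/2>h/3$ from the complement of the block. Hence the lonely block gives $D_n>h/3$, and $r:=\beta D_n>2s$.

Let $X_i$ be the observation in the central cell of the full block, and let $y\in\partial B(X_i,r)$. Take $z$ on the segment from $X_i$ to $y$ with $\|z-X_i\|=2s$. Since $2s\leq h/3$, the point $z$ lies in the full block, so its cell contains an observation $X_j$. Then
$$\|y-X_j\|\leq\|y-z\|+\|z-X_j\|\leq(r-2s)+s<r.$$
Thus every such $y$ is interior to $\hat S_n(r)$, and $B(X_i,r)$ is not a boundary ball.
\end{proof}

For the opposite outcome we move away from $\M$ along a normal, as in \cite[Theorem 1]{ACC}. Inequality \eqref{normal} below is familiar from the theory of sets of positive reach of Federer \cite{Federer}; we check it directly.

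\begin{lema}\label{thin}
Let $\M$ be a compact $\mathcal{C}^2$ manifold without boundary, of dimension $d'<d$. There is $\rho>0$, depending only on $\M$, such that $\peel(\hat S_n(r))=\emptyset$ whenever $\mathcal{X}_n\subset\M$ and $0\leq r<\rho$.
\end{lema}

\begin{proof}
We claim that there is $K>0$ such that every $x\in\M$ has a unit vector $u$ with
\begin{equation}\label{normal}
2\langle u,y-x\rangle\leq K\|y-x\|^2\quad\text{for all }y\in\M.
\end{equation}
By compactness, it suffices to find $K$ for $x$ near a given $x_0\in\M$. One of the local equations of $\M$ provides a $\mathcal{C}^2$ function $g$ on a ball $B(x_0,2t)$ that vanishes on $\M\cap B(x_0,2t)$ and has $\|\nabla g\|\geq1$. Let $K\geq2/t$ bound the operator norm of its Hessian on this ball. For $x\in\M\cap B(x_0,t)$ put $u=\nabla g(x)/\|\nabla g(x)\|$. If $\|y-x\|\leq t$, then $g(x)=g(y)=0$ and \eqref{normal} follows from Taylor's formula. If $\|y-x\|>t$, it follows from $K\geq2/t$.

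Set $\rho=1/K$. For $0\leq s\leq\rho$ and $y\in\M$, \eqref{normal} gives
$$\|x+su-y\|^2=s^2-2s\langle u,y-x\rangle+\|y-x\|^2\geq s^2.$$
Taking $x=X_i$, we find that $X_i+su\notin\hat S_n(r)$ for $r<s\leq\rho$. Letting $s$ decrease to $r$ shows that the point $X_i+ru$ of $\partial B(X_i,r)$ lies on $\partial\hat S_n(r)$. So every ball is a boundary ball.
\end{proof}

\subsection{Sampling without noise}

It remains to see that a random sample meets the appropriate condition.

\begin{teo}\label{main}
Suppose that $P_X$ is supported on a compact $d'$-dimensional manifold $\M\subset\R^d$, where it has a density $f\geq f_0>0$. Suppose that $\mathcal{X}_n$ is $\AI$, with $\log(1+\alpha_n)=o(n)$, and put $r_n=\beta D_n$ for any fixed $\beta>0$.
\begin{enumerate}
\item When $d'=d$, almost surely $\peel(\hat S_n(r_n))\neq\emptyset$ for all large $n$.
\item When $d'<d$ and $\M$ is of class $\mathcal{C}^2$ and has no boundary, almost surely $\peel(\hat S_n(r_n))=\emptyset$ for all large $n$.
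\end{enumerate}
\end{teo}

\begin{proof}\leavevmode
\begin{enumerate}
\item Being $d$-dimensional, $\M$ contains a cube. Translations and dilations do not affect the outcome of the test, so, changing $f_0$, we may assume that $[0,1)^d\subset\M$. In particular $f_0\leq1$. Let $k=\lceil n^{1/d}\rceil$, so that $n\leq k^d\leq2^dn$, and divide $[0,1)^d$ into $k^d$ blocks of side $1/k$. Their cells, together with the complement of $[0,1)^d$, form a partition of $\R^d$.

Suppose first that the counts in this partition are the independent Poisson variables of Lemma \ref{poisson}. The mean count of a cell $C$ satisfies
$$\lambda_C=nP_X(C)\geq nf_0(kL)^{-d}\geq a:=f_0(2L)^{-d},$$
where $0<a<1$. The mean counts $\lambda_Q=nP_X(Q)$ of the blocks add up to at most $n$, so at most $n/2$ of them exceed $2$. This leaves at least $n/2$ blocks with $\lambda_Q\leq2$. For such a block and any set $J$ of its cells, the probability of having count $1$ in the cells of $J$ and count $0$ in its other cells is
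$$e^{-\lambda_Q}\prod_{C\in J}\lambda_C\geq p:=e^{-2}a^{L^d},$$
and $p>0$ does not depend on $n$. Being lonely and being full are both events of this form. Since different blocks are independent, the probability that no block is lonely or that no block is full is at most $2(1-p)^{n/2}$.

Returning to the sample, Lemmas \ref{poisson} and \ref{blocks} give
\begin{equation}\label{err1}
P\big(\peel(\hat S_n(r_n))=\emptyset\big)\leq2e\sqrt n\,(1+\alpha_n)(1-p)^{n/2}.
\end{equation}

\item Take $\rho$ from Lemma \ref{thin} and let $\varepsilon=\rho/(2\beta)$. Cover $\M$ by finitely many balls of radius $\varepsilon/2$ centred on $\M$, and let $q$ be the least of their probabilities, which is positive since $f\geq f_0$. Every ball $B(x,\varepsilon)$ with $x\in\M$ contains one of them. So, under $P_X^{\otimes n}$, a given observation has no other within distance $\varepsilon$ with probability at most $(1-q)^{n-1}$. By Lemma \ref{thin} and \eqref{dom},
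\begin{equation}\label{err2}
P\big(\peel(\hat S_n(r_n))\neq\emptyset\big)\leq P(D_n>\varepsilon)\leq n(1+\alpha_n)(1-q)^{n-1}.
\end{equation}
\end{enumerate}
As $1+\alpha_n=e^{o(n)}$, the bounds \eqref{err1} and \eqref{err2} decay exponentially, and the Borel-Cantelli Lemma proves both statements.
\end{proof}

\textbf{Note:} Theorem \ref{main} contains Theorem 3.2 of \cite{PO}. One of the hypotheses there is
$$\sum_n\alpha_n\epsilon_n^{-d}n^{-C(1-\epsilon_n)^d}<\infty$$
for some $C>1$ and some positive $\epsilon_n\to0$. For large $n$ the general term is at least $\alpha_nn^{-C}$, so $\alpha_n=O(n^C)$ and $\log(1+\alpha_n)=o(n)$. We have not used the other summability condition of that theorem, the restriction $\beta>6^{1/d}$, or the smoothness of $\partial\M$ in the first case. Nor have we assumed that $f$ is continuous or bounded above.

\section{Denoising}

We turn to the contamination model of \cite{PO}. Each observation now has law $(1-\alpha_n)\mu+\alpha_n\mu_R$, where $\mu$ has support $\M$ and $\mu_R$ is uniform on a ball containing $\M$. As in that paper, $\alpha_n$ stands here for the proportion of noise. The observations are filtered with the distance function of Chazal, Cohen-Steiner \& M\'erigot \cite{CCM}.

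\begin{defi}
Let $\hat\mu_n$ be the empirical measure of the sample, $0<m_n\leq1$ and $\delta_n>0$. For $v\in\R^d$, put
$$\rho_m(v)=\inf\{r>0:\hat\mu_n(B(v,r))>m\},\qquad
\hat d_n(v)=\left(\frac1{m_n}\int_0^{m_n}\rho_m(v)^2\,dm\right)^{1/2}.$$
The observation $X_i$ is removed if $\hat d_n(X_i)>\delta_n$.
\end{defi}

The dimension $d'$ of $\M$ will enter only through the volume bound
\begin{equation}\label{tube}
\mu_R\big(B(\M,r)\setminus\M\big)\leq c\,r^{d-d'},\qquad r>0,
\end{equation}
on which the proof in \cite{PO} also relies. It holds for every compact $\mathcal{C}^1$ manifold. Indeed, for $r\leq1$ such a manifold is covered by $O(r^{-d'})$ balls of radius $r$, and the concentric balls of radius $2r$ cover $B(\M,r)$; for $r>1$ any $c\geq1$ will do.

In \cite{PO}, $\hat d_n$ is shown to approximate $d_\M$ uniformly, by means of Wasserstein stability and convergence rates for empirical measures. To remove the noise, a one-sided bound up to a constant factor is enough, and this comes from counting the outliers. A population version of the same bound underlies the separation condition of Gu, Akoglu \& Rinaldo \cite{GAR}.

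\begin{teo}\label{denoise}
Let $\M$ satisfy \eqref{tube}, and take $m_n\sim n^{-x}$, $\alpha_n\sim n^{-y}$ and $\delta_n\sim n^{-z}$, where
$$1-y+\frac{x-y}{2}(d-d')<0\qquad\text{and}\qquad1-y-z(d-d')<0.$$
Then, with probability tending to $1$, every observation outside $\M$ is removed.
\end{teo}

\begin{proof}
Let $N$ be the number of observations outside $\M$, so that $E[N]\leq n\alpha_n$. If $y>1$, then $P(N\geq1)\to0$ and we are done. If $y\leq1$, the first condition forces $x<y$, and Markov's inequality gives
$$P(N>nm_n/2)\leq2\alpha_n/m_n\longrightarrow0.$$

Assume that $N\leq nm_n/2$. A ball with centre $v$ and radius less than $d_\M(v)$ misses $\M$, so its empirical mass is at most $m_n/2$. Hence $\rho_m(v)\geq d_\M(v)$ for $m\geq m_n/2$, and therefore
$$\hat d_n(v)\geq d_\M(v)/\sqrt2\quad\text{for all }v\in\R^d.$$
An observation outside $\M$ that is not removed must then lie in $B(\M,\sqrt2\,\delta_n)\setminus\M$. By \eqref{tube}, the probability that some observation falls in this set is at most
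$$c\,n\alpha_n(\sqrt2\,\delta_n)^{d-d'}=O\big(n^{1-y-z(d-d')}\big),$$
which tends to $0$ by the second condition.
\end{proof}

\textbf{Note:} The two inequalities in Theorem \ref{denoise} are the second and the fourth of the four assumed in \cite[Theorem 4.5]{PO}, and the conclusion is the same. The other two are not needed, and neither is the independence of the sample. Like the original, the statement concerns the removal of the noise, and does not assert that the observations on $\M$ are kept.

\end{document}
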